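# Stable unique factorization in block independent component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless independent component analysis in $\mathbb R^d$ with an invertible mixing matrix, where the sources are random vectors of unknown number and dimensions that have Lebesgue densities. We prove that two such models whose joint densities are within Hellinger distance $\epsilon$ have a common refinement with error $C_d\epsilon$: up to affine maps, the sources of both are assembled from the same independent pieces. The constant depends only on $d$, and the order $\epsilon$ is optimal. No smoothness, moment, non-Gaussianity, irreducibility or conditioning assumption is needed. If the blocks of one model are more than $C_d\epsilon$ away from factorizing and the other model has at least as many blocks, the sources match one to one. Every posterior contraction rate for the joint density therefore gives the same rate for the pieces. Under standard prior mass and entropy conditions and a shrinking irreducibility margin, a reweighted prior recovers the number, sizes and densities of the blocks uniformly, including near Gaussian sources.

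**Keywords and phrases:** Brascamp–Lieb inequality, Hellinger distance, identifiability, independent subspace analysis, posterior contraction rate.

## 1. Introduction

Block independent component analysis (block ICA), introduced by Cardoso (1998), describes a random vector $X\in\mathbb R^d$ by

$$AX=(S_1,\dots,S_t). \tag{1}$$

Here $A$ is an unknown invertible matrix, and $S_1,\dots,S_t$ are independent random vectors whose number, dimensions and densities are unknown. Classical ICA is the case of scalar sources. The objects of interest are the sources, but what the data determine directly is the joint density $p$ of $X$.

Two kinds of theory connect the two. The first concerns exact uniqueness, established by Comon (1994) for scalar sources and by Theis (2004) and Gutch and Theis (2012) for blocks; see also Courtade (2024). The estimation theory for scalar sources rests on it (Samarov and Tsybakov, 2004; Chen and Bickel, 2006; Samworth and Yuan, 2012). For unknown blocks, Shen, Ning and Yuan (2016) gave adaptive posterior contraction rates for $p$ in Hellinger distance. They left open what such rates imply about the blocks and their densities. Exact uniqueness does not supply a rate. Moreover, its hypotheses of non-Gaussianity and irreducibility may hold by a margin too small for the sample to detect.

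The second kind concerns stability. Bernstein's characterization of the normal law is stable at linear order in the uniform metric on characteristic functions. This is due to Klebanov and Yanushkyavichyus for scalars and to Mahvari and Kramer (2023) for vectors; the latter paper reviews the subject. The Hellinger affinity between two models of the form (1) is a Brascamp–Lieb form, and the recent work on sharp stability for these forms is the closest to ours (Bennett and Christ, 2026; Ammari, 2026; Ammari and Figalli, 2026). That work treats a given family of linear maps. In estimation the maps vary, and the fitted matrix approaches the true one. In this limit, the constant in any bound on the distance to exact or Gaussian solutions must diverge (Example 2).

We prove a stability theorem that is uniform in both the sources and the mixing matrices. It states that any two nearby block models have an approximate common refinement, with a linear error bound whose constant depends only on $d$. To our knowledge, no such result was available for blocks at any rate. The main difficulty is that a single block may be nearly Gaussian in some directions and arbitrarily rough in others, while the two decompositions meet at angles of very different sizes.

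The proof uses several known tools:

- the algebra of two projections (Halmos, 1969);
- the cut-and-paste identity for the Hellinger distance (Bar-Yossef et al., 2004);
- Lieb's (1990) theorem on Gaussian inputs;
- the use of a flow to pass from local to global stability (Christ, 2017; Dolbeault et al., 2025), which Ammari (2026) applied to Brascamp–Lieb inequalities.

We carry out the local analysis around products of arbitrary densities. Small angles are then removed one scale at a time, after being magnified by a reflection argument on two independent copies of $X$.

Section 2 sets up the model and the priors, and Section 3 states the results. Section 4 gives examples showing that the form of the main theorem is necessary, and Section 5 discusses its limits. The Appendix contains all proofs.

## 2. Method

### 2.1. Statistical setting

A model is a triple $\xi=(A,\mathcal I,g)$. Here $A$ is invertible, $\mathcal I$ partitions $\{1,\dots,d\}$ into $t=t(\xi)$ blocks of sizes $d_i\ge1$, and $g_i$ is a Lebesgue density on $\mathbb R^{d_i}$. If $A_i$ consists of the rows of $A$ in block $i$, the joint density is

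$$p_\xi(x)=|\det A|\prod_{i=1}^t g_i(A_ix).$$

Let $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. A source can be determined only up to an affine map, so we compare densities of equal dimension by the pseudometric

$$\Delta(f,g)=\inf_T d_H(f,Tg),$$

where $Tg$ is the image of $g$ under an invertible affine map $T$. We write $f\otimes g$ for a product density, and we allow a trivial density of dimension zero as a factor. Note that $\Delta(p_\xi,\bigotimes_i g_i)=0$ and

$$\Delta(f\otimes g,f'\otimes g')\le\Delta(f,f')+\Delta(g,g'). \tag{2}$$

The *irreducibility margin* of a density $g$ is

$$\rho(g)=\inf\{\Delta(g,f\otimes f'):f,f'\text{ have positive dimension}\}.$$

Thus $\rho(g)=\infty$ for every univariate density, Gaussian or not.

### 2.2. Prior construction

We observe $n$ i.i.d. copies of $X$ and build the prior in two steps.

**(A1) Base prior.** Let $\Pi$ be any prior on $\xi$, possibly depending on $n$.

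**(A2) Weight on the number of blocks.** For $\lambda_n\ge0$, use the prior proportional to $\exp\{n\lambda_n^2t(\xi)\}\,\Pi(d\xi)$.

Step (A2) changes only the prior odds of the partitions. It is used because a model that merges two true blocks also contains the truth. Sample-size dependent model weights of this kind appear in Ghosal, Lember and van der Vaart (2008). We denote the posterior by $\Pi_n$.

## 3. Main results

Throughout, $C_d$ is a finite constant that depends only on $d$ and may differ between statements.

### 3.1. Identifiability and uniqueness

**Theorem 1** (Common refinement). *Let $\xi$ and $\xi'$ be any two models on $\mathbb R^d$, with source densities $g_1,\dots,g_t$ and $g_1',\dots,g_{t'}'$. Suppose that $\Delta(p_\xi,p_{\xi'})<\epsilon$, which holds in particular if $d_H(p_\xi,p_{\xi'})<\epsilon$. Then there are densities $r_{ik}$, some possibly of dimension zero, such that for all $i\le t$ and $k\le t'$,*

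$$\Delta\Big(g_i,\bigotimes_{k}r_{ik}\Big)\le C_d\epsilon,\qquad \Delta\Big(g_k',\bigotimes_{i}r_{ik}\Big)\le C_d\epsilon. \tag{3}$$

Conversely, by (2), an array that satisfies (3) with error $\eta$ gives $\Delta(p_\xi,p_{\xi'})\le2d\eta$. The best error of a common refinement is therefore equivalent to $\Delta(p_\xi,p_{\xi'})$, and the order $\epsilon$ cannot be improved.

**Corollary 1** (Unique factorization). *In Theorem 1, suppose also that $\rho(g_i)>C_d\epsilon$ for all $i$. Then there is a surjection $\sigma:\{1,\dots,t\}\to\{1,\dots,t'\}$ such that*

$$\Delta\Big(g_k',\bigotimes_{i:\sigma(i)=k}g_i\Big)\le C_d\epsilon\quad\text{for all }k.$$

*In particular $t'\le t$. If $t'=t$, then after a permutation the block sizes agree and $\max_i\Delta(g_i,g_i')\le C_d\epsilon$.*

The margin condition has the right order, because a model with $\rho(g_i)<\epsilon$ is within $\epsilon$ of a model with more blocks.

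The corollary also describes what is learned about $A$. Suppose that $t'=t$ and $d_H(p_\xi,p_{\xi'})<\epsilon$. The affine maps that match the sources combine into a map $T$ which carries one block decomposition to the other and satisfies $d_H(p_\xi,Tp_\xi)\le C_d\epsilon$. So the decomposition is determined up to an approximate symmetry of $p_\xi$. For Gaussian sources these symmetries include rotations.

A second consequence is that a common independent component cannot hide a difference between two laws, however it is mixed in.

**Corollary 2** (Cancellation). *For all densities $f,g,g'$ such that $f\otimes g$ and $f\otimes g'$ have dimension $d$,*

$$\Delta(g,g')\le C_d\,\Delta(f\otimes g,f\otimes g').$$

### 3.2. Posterior contraction rates for the sources

Let the true model $\xi_0$ have joint density $p_0$ and sources $g_1^0,\dots,g_{t_0}^0$. It may depend on $n$.

Suppose that, for some prior, $\Pi_n\{d_H(p_\xi,p_0)\ge\epsilon_n\}\to0$ in probability. By Theorem 1, with posterior probability tending to one, the sampled and true sources have a common refinement with error $C_d\epsilon_n$. No further assumption is needed. This answers the question of Shen, Ning and Yuan (2016) about the marginal densities.

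To recover the blocks themselves we use the usual conditions of Ghosal, Ghosh and van der Vaart (2000). Let $K(p_0,p)=\int p_0\log(p_0/p)$ and $V(p_0,p)=\int p_0\log^2(p_0/p)$, and let $N$ denote a covering number.

**(B1) Prior mass.** $\Pi\{\xi:t(\xi)=t_0,\ K(p_0,p_\xi)\le\epsilon_n^2,\ V(p_0,p_\xi)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2}$.

**(B2) Entropy.** For every $\epsilon\ge\epsilon_n$ there is a set $\mathcal F_\epsilon$ of densities with $\log N(\epsilon,\mathcal F_\epsilon,d_H)\le n\epsilon^2$ and $\Pi(p_\xi\notin\mathcal F_\epsilon)\le e^{-4n\epsilon^2}$.

Let $\mathcal R(\eta)$ be the set of models with $t_0$ blocks which, after a permutation, have the true sizes and satisfy $\max_i\Delta(g_i,g_i^0)\le\eta$.

**Theorem 2** (Recovery of the blocks). *Use the prior (A1)–(A2), and assume (B1)–(B2). If $\lambda_n\ge2\epsilon_n$ and $\min_i\rho(g_i^0)>C_d\lambda_n$, then*

$$\mathrm E_0\,\Pi_n\{\mathcal R(C_d\epsilon_n)\}\ge1-\frac{C_d}{n\epsilon_n^2}.$$

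The bound depends on the truth only through (B1) and the margin. The value $\lambda_n$ affects the required margin but not the rate, so a conservative choice preserves any rate adaptation of the base prior.

For a concrete class, put $\langle s\rangle=(1+|s|^2)^{1/2}$. Let $\Xi(\alpha,m,L)$ consist of the models with all $d_i\le m$ and $\|A\|,\|A^{-1}\|\le L$, for which each $e^{\langle s\rangle}\sqrt{g_i(s)}$ has Hölder norm of order $\alpha>0$ at most $L$. For large $L$, this class contains models with Gaussian sources and small perturbations of them.

**Corollary 3** (Hölder classes). *Let $\eta_n=n^{-\alpha/(2\alpha+m)}$. There are priors and a constant $C$, both depending on $(d,\alpha,m,L)$, such that $\mathrm E_0\Pi_n\{\mathcal R(C\eta_n)\}\to1$ uniformly over all $\xi_0\in\Xi(\alpha,m,L)$ with $\min_i\rho(g_i^0)\ge C\eta_n$.*

This is the familiar rate for one directly observed $m$-dimensional density.

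## 4. Examples

**Example 1** (Refinement cannot be replaced by matching). Let $f_1,f_2,f_3$ be densities that are positive on $[0,1]$ and zero elsewhere, with $\Delta(f_1,f_3)>0$. Obtain $g_{12}$ from $f_1\otimes f_2$, and $g_{23}$ from $f_2\otimes f_3$, by removing a small triangular corner of the square and renormalizing. Both are irreducible, since a pentagon is not a linear image of a product set. The densities $g_{12}\otimes f_3$ and $f_1\otimes g_{23}$ can be made arbitrarily close, yet their scalar sources stay a fixed distance apart. Irreducibility and non-Gaussianity without a margin therefore give no uniform matching.

**Example 2** (Stability for fixed matrices is not enough). Let $g$ be univariate with $\sqrt g$ smooth and compactly supported. Rotating $g\otimes g$ through a small angle $\theta$ moves it by $O(\theta)$ in Hellinger distance. By the Darmois–Skitovich theorem, only Gaussian densities are products in both coordinate systems, and these are a fixed distance from $g\otimes g$. A linear bound on the distance to exact solutions must therefore have a constant of order at least $1/\theta$.

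## 5. Discussion

Theorem 1 reduces the recovery of the sources in block ICA to estimation of the joint density. Our argument gives no useful control on the growth of $C_d$, and we do not know whether a dimension-free constant is possible. The rate in Theorem 2 is that of the joint density, so it is governed by the hardest block. The margin in Corollary 1 is sharp for conclusions drawn from a Hellinger bound, but we do not claim that it is the optimal threshold for testing irreducibility. Noisy and overcomplete models are not covered.

## Appendix: Proofs

Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$ unless stated otherwise. Norms are $L^2$ norms for functions and operator norms for matrices. We use three standard facts: $d_H$ does not increase under measurable maps, $d_H^2$ is subadditive over products, and $Q(S)\le2P(S)+2d_H^2(P,Q)$ for every event $S$.

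### A.1. Two projections

Let $V$ be a real vector space of dimension at most $d$. A projection is an idempotent linear map, not necessarily orthogonal. An *$E$-product* is an absolutely continuous law under which $EX$ and $(1-E)X$ are independent. An *$\epsilon$-system* consists of projections $E,F$, an $E$-product $P$ and an $F$-product $Q$ with $d_H(P,Q)<\epsilon$.

We write $P_1,P_2$ for the laws of $EX,(1-E)X$ under $P$, and $Q_1,Q_2$ for the corresponding laws for $F$ and $Q$. The square roots of their densities are $f_1,f_2,f_1',f_2'$. The root densities of $P$ and $Q$ are $\Psi$ and $\Psi'$.

Put $M=(E-F)^2$. Then $EM=ME=E-EFE$, and $M$ also commutes with $F$. The real spectral subspaces of $M$ (sums of generalized eigenspaces) are therefore invariant under $E$ and $F$. Replacing $F$ by $1-F$ replaces $M$ by $1-M$. If $1-M$ is invertible, then $EFE$ and $FEF$ are invertible on the ranges of $E$ and $F$, so $E$ and $F$ have equal rank.

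**Lemma 1.** *Consider an $\epsilon$-system in which $M$ has spectral radius at most $\theta^2\le1/4$. Choose linear coordinates $(x,z)$ for the blocks of $E$, and $(x',z')=B(x,z)$ for those of $F$, with $|\det B|=1$.*

*(a) The functions $R=|\det B_{11}|^{1/2}f_1'(x')f_2(z)$ and $R'=|\det B_{22}|^{1/2}f_1(x)f_2'(z')$ are within $C(\epsilon+\theta)$ of $\Psi$.*

*(b) $\Delta(P_i,Q_i)\lesssim\epsilon+\theta$ for $i=1,2$.*

*(c) If $v\perp f_2$, then $|\langle f_1(x)v(z),u(x')f_2'(z')\rangle|\le C_1(\epsilon+\theta)\|u\|\|v\|$, where $C_1\ge1$ depends only on $d$. The same holds with the blocks interchanged.*

*Proof.* On the range of $E$, the map $EFE=1-M$ has matrix $(B^{-1})_{11}B_{11}$. By Jacobi's identity for minors,

$$\kappa:=|\det B_{11}\det B_{22}|^{1/2}=1+O(\theta^2),\qquad\kappa\ge c.$$

Both $R$ and $R'$ have norm one, and $RR'=\kappa\Psi\Psi'$ pointwise. Hence

$$\|R-R'\|^2=2-2\kappa\langle\Psi,\Psi'\rangle\lesssim\epsilon^2+\theta^2.$$

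Now $\sqrt{RR'}$ lies between $R$ and $R'$, and $\sqrt{\Psi\Psi'}$ lies between $\Psi$ and $\Psi'$. This gives (a).

The quantity $\|\Psi-R\|^2$ is the average over $z\sim P_2$ of the squared distance from $Q_1$ to the image of $P_1$ under $x\mapsto B_{11}x+B_{12}z$. Some $z$ does at least as well as the average. This gives (b) for $i=1$, and the case $i=2$ is symmetric.

The inner product in (c) equals $\kappa^{-1}\langle R',|\det B_{11}|^{1/2}u(x')v(z)\rangle$. The second argument has norm $\|u\|\|v\|$ and is orthogonal to $R$, which proves (c). ∎

**Lemma 2.** *If the standard Gaussian law on a Euclidean space $V$ is within $\epsilon\le c$ of an $F$-product, then $F$ is within $C\epsilon$ of an orthogonal projection.*

*Proof.* The Gaussian law is within $3\epsilon$ of the product of its own two marginals. Take unit vectors $a$ and $b$ in the ranges of $F^T$ and $1-F^T$. The pair $(a^TX,b^TX)$ is then within $3\epsilon$ of an independent normal pair, so $|a^Tb|\lesssim\epsilon$. Hence $F^T$ is within $C\epsilon$ of the orthogonal projection onto its range. ∎

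### A.2. Splitting

**Proposition 1.** *Fix $0<\theta_0\le1/4$, and let constants depend also on $\theta_0$. For every $\epsilon$-system with $\epsilon\le c$, there is a decomposition $V=V_+\oplus V_-\oplus V_\circ$ into spectral subspaces of $M$ with the following properties.*

*(i) The eigenvalues $\mu$ of $M$ satisfy $|\mu|\le\theta_0^2$ on $V_+$, $|1-\mu|\le\theta_0^2$ on $V_-$, and $|\mu|,|1-\mu|\ge c$ on $V_\circ$.*

*(ii) Each of $P_1,P_2,Q_1,Q_2$ is within $C\epsilon$ of an absolutely continuous law on its block under which the components in $V_+,V_-,V_\circ$ are independent and the last is Gaussian.*

*Proof. Step 1: a spectral gap.* Put $\tau_0=\theta_0$ and $\tau_{l+1}=\tau_l^2/(4C_1)$. One of the intervals $(\tau_{l+1},\tau_l]$, $0\le l\le d$, contains none of the numbers $\min(|\mu|,|1-\mu|)^{1/2}$. Call it $(\eta,\tau]$, so that $C_1\eta=\tau^2/4$. Let $V_+$ correspond to $|\mu|\le\eta^2$, let $V_-$ correspond to $|1-\mu|\le\eta^2$, and let $V_\circ$ correspond to the remaining eigenvalues. Then (i) holds. On $V_\circ$ both $M$ and $1-M$ are invertible, so all four blocks have the same dimension there.

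Let $\delta=\delta(P,Q)$ be the largest of the distances from $P_1,P_2,Q_1,Q_2$ to the families in (ii).

*Step 2: a local bound.* We show that for some constant $\delta_0>0$,

$$\delta,\epsilon\le\delta_0\quad\Longrightarrow\quad\delta\le C\epsilon. \tag{4}$$

In this step, $o(1)$ denotes a quantity that tends to zero with $\delta+\epsilon$, uniformly over systems.

Each of the four distances is attained. To see this, integrate $f_1$ against a Gaussian root density $\varphi$ in the $\circ$ variables. The result is a nonnegative Hilbert–Schmidt kernel in the $+$ and $-$ variables, whose largest singular value has nonnegative singular vectors. This value is continuous in $\varphi$. It tends to zero when the Gaussian parameters leave every compact set, because $\varphi$ then tends weakly to zero. So it has a maximum.

We may therefore write

$$f_i=\kappa_iw_i+a_i,\qquad f_k'=\kappa_k'w_k'+a_k',$$

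where $w_i=w_{i+}\otimes w_{i-}\otimes w_{i\circ}$ and $w_k'$ are nearest points, $a_i\perp w_i$ and $a_k'\perp w_k'$. The largest of the four remainders has norm of order $\delta$, and $\kappa_i,\kappa_k'=1-O(\delta^2)$. By the first-order conditions, $a_i$ is orthogonal to every function obtained from $w_i$ in one of two ways:

- replacing one of $w_{i+},w_{i-}$ by an arbitrary function;
- multiplying $w_{i\circ}$ by a polynomial of degree at most two.

The same holds for $a_k'$.

Put $W=w_1\otimes w_2=W_+\otimes W_-\otimes W_\circ$ and $a=a_1\otimes w_2+w_1\otimes a_2$, and define $W',a'$ likewise. Then $\|W_S-W_S'\|\le\|W-W'\|\lesssim\delta+\epsilon$ for $S\in\{+,-,\circ\}$, and

$$a-a'=W'-W+O(\epsilon+\delta^2). \tag{5}$$

Up to $O((\delta+\epsilon)^2)$, the difference $W'-W$ is a sum of three terms, each differing from $W$ in only one of its three factors. By Taylor expansion in the Gaussian parameters, the altered $\circ$ factor can be taken to be $W_\circ$ times a polynomial of degree at most two. All three terms are then orthogonal to $a$. The symmetric argument applies to $a'$. Taking the inner product of (5) with $a-a'$ gives

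$$\|a-a'\|^2\lesssim\delta\{\epsilon+(\delta+\epsilon)^2\}.$$

So (4) follows once we show that

$$|\langle a,a'\rangle|\le\{1-\tau^2/4+o(1)\}\|a\|\|a'\|. \tag{6}$$

Let $H_{iS}\subset L^2(V_S)$ consist of the functions obtained from $W_S$ by replacing $w_{iS}$ with a function orthogonal to it. Define $H_{kS}'$ likewise, and let $c_{ik}^S$ be the norm of the product of the orthogonal projections onto $H_{iS}$ and $H_{kS}'$. There is an orthogonal decomposition $a=\sum_Ta^T$ with $a^T=a_1^T+a_2^T$, where

$$a_i^T\in\bigotimes_{S\in T}H_{iS}\otimes\bigotimes_{S\notin T}W_S,\qquad T\subset\{+,-,\circ\}.$$

The first-order conditions leave only the sets with $|T|\ge2$ and the set $T=\{\circ\}$. The latter contains only Hermite degrees at least three. Decompose $a'$ in the same way.

If $T\ne T'$, then $\langle a^T,a'^{T'}\rangle=o(1)\|a^T\|\|a'^{T'}\|$, because $\|W_S-W_S'\|=o(1)$. For equal sets,

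$$|\langle a_i^T,a_k'^T\rangle|\le\Big(\prod_{S\in T}c_{ik}^S\Big)\|a_i^T\|\|a_k'^T\|.$$

Apply Lemma 1(c) to the root densities $W_+,W_+'$, and then to $W_-,W_-'$ with $1-F$ in place of $F$. This gives

$$c_{12}^+,\ c_{21}^+,\ c_{11}^-,\ c_{22}^-\le\tau^2/4+o(1). \tag{7}$$

On $V_\circ$, choose block coordinates $(x,z)$ and $(x',z')$ that standardize the Gaussian laws $W_\circ^2$ and $W_\circ'^2$. The affine map between them is within $o(1)$ of an orthogonal matrix $O=(O_{ki})$. By continuity of eigenvalues, the squared singular values of the four blocks $O_{ki}$ lie in $[\tau^2-o(1),1-\tau^2+o(1)]$. Consequently the bilinear form

$$(u,u')\mapsto\langle u(x)w_{2\circ}(z),\,u'(x')w_{2\circ}'(z')\rangle$$

has a uniformly nondegenerate Gaussian kernel in $(x,x')$. This kernel depends continuously on the affine map in Hilbert–Schmidt norm. The same is true for the other three pairs of blocks. At a cost of $o(1)$, we may thus assume that the map equals $O$.

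Hermite functions of different degrees are then orthogonal. On degree $l$, identified with symmetric tensors, the four forms are given by $O_{ki}^{\otimes l}$. With $\beta=\max\|O_{ki}\|$, it follows that

$$c_{ik}^\circ\le\beta+o(1),\qquad\beta\le1-\tau^2/2+o(1). \tag{8}$$

For $l\ge3$, the Cauchy–Schwarz inequality and the orthogonality of $O$ give

$$\Big|\sum_{i,k}\langle u_k',O_{ki}^{\otimes l}u_i\rangle\Big|\le\beta\sum_{i,k}\|(O_{ki}^T\otimes I)u_k'\|\,\|(O_{ki}\otimes I)u_i\|\le\beta\Big(\sum_k\|u_k'\|^2\sum_i\|u_i\|^2\Big)^{1/2}.$$

This is the required bound for $T=\{\circ\}$.

For $|T|\ge2$, consider the $2\times2$ matrix with entries $\prod_{S\in T}c_{ik}^S$. By (7) and (8), the entries on one of its two diagonals are at most $\tau^2/4+o(1)$, and those on the other are at most $1-\tau^2/2+o(1)$. Its norm is therefore at most $1-\tau^2/4+o(1)$. Summing over $T$ proves (6), and hence (4).

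*Step 3: reduction to the local bound.* We use the following theorem of Lieb (1990, Section 6). For linear surjections $L_j$, the supremum of $\int\prod_jq_j(L_jx)^{1/2}dx$ over probability densities $q_j$ equals its supremum over centered Gaussian densities. Applied to the four block projections, it provides a Gaussian $E$-product $\Gamma$ and a Gaussian $F$-product $\Gamma'$ with $d_H(\Gamma,\Gamma')<\epsilon$.

Give $V$ the Euclidean structure in which $\Gamma$ is standard. Then $E$ is orthogonal, and by Lemma 2, $M$ is within $C\epsilon$ of a symmetric matrix of norm at most one. The spectral projections onto $V_+$ and $V_-$ are contour integrals over the circles of radius $(\eta^2+\tau^2)/2$ about $0$ and $1$. These circles stay a fixed distance from the spectrum. Hence $V_+,V_-,V_\circ$ become mutually orthogonal as $\epsilon\to0$, uniformly over systems. The same holds for $\Gamma'$. Thus $\delta(\Gamma,\Gamma')<\delta_0$ when $\epsilon$ is small.

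For $s\ge0$, let $P^s$ be the law of $X+sZ$, with $X\sim P$ and $Z\sim\Gamma$ independent. Define $Q^s$ from $Q$ and $\Gamma'$ in the same way. These laws form a $2\epsilon$-system. The function $s\mapsto\delta(P^s,Q^s)$ is continuous on $[0,\infty)$. It tends to $\delta(\Gamma,\Gamma')$ as $s\to\infty$, because $X/s+Z$ tends to $Z$ in total variation and $\delta$ is invariant under dilation.

If $\delta(P,Q)>\delta_0$, then $\delta(P^s,Q^s)=\delta_0$ for some $s$. This contradicts (4) when $\epsilon$ is small. So $\delta(P,Q)\le\delta_0$, and (4) gives (ii). ∎

### A.3. Matching at small angles

It remains to remove the term $\theta$ from Lemma 1(b). We first need a tail estimate.

**Lemma 3.** *Fix $L\ge1$, and let constants depend also on $L$. Let $(x',z')=B(x,z)$ on $\mathbb R^m\times\mathbb R^m$, where $\|B-I\|\le L\theta$ and all singular values of $B_{12}$ and $B_{21}$ are at least $\theta/L$. Let $P$ and $Q$ be absolutely continuous products in $(x,z)$ and $(x',z')$, respectively. Assume that*

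$$d_H(P,Q)<\theta\delta,\qquad d_H(P,N(0,I))\le L\delta,\qquad 0<\theta,\delta\le c.$$

*Put $r=\theta^{-1}\delta^{-1/2}$. Then for $y=x'$ and for $y=z'$,*

$$Q(|y|>r)\lesssim\theta^2\delta^2,\qquad \mathrm E_Q\big[|y|^2\,1\{|y|\le r\}\big]\lesssim1.$$

*Proof.* By symmetry take $y=x'$. Write $z=Dx'+D'z'$. All singular values of $D$ are of order $\theta$, and $D'=I+O(\theta)$. Let $\nu$ be the law of $D'z'$ under $Q$, and let $\nu_u$ be its translate by $u$. Since $\|E-F\|\lesssim\theta$, Lemma 1(a) gives

$$\mathrm E_Q\,d_H^2(\nu_{Dx'},P_2)=\|\Psi'-R\|^2\lesssim\theta^2.$$

Each of $x,z,x',z'$ has norm at most $C$ with probability at least $0.9$ under both laws. In particular, some $x_0'$ with $|x_0'|\le C$ satisfies $d_H(\nu_{Dx_0'},P_2)\lesssim\theta$. Also $d_H(\nu,\nu_u)\ge c$ once $|u|$ exceeds a constant. The triangle inequality along multiples of $u$ then gives $d_H(\nu,\nu_u)\gtrsim\min(1,|u|)$ for all $u$.

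Combining these facts gives $\mathrm E_Q\min(1,\theta^2|x'-x_0'|^2)\lesssim\theta^2$. The same argument applies with $P$ and $Q$ interchanged, so

$$\mathrm E_Q\min(\theta^{-2},|x'|^2)\lesssim1,\qquad \mathrm E_P\min(\theta^{-2},|x|^2)\lesssim1. \tag{9}$$

Let $s\ge C'/\theta$ with $C'$ large. The event $\{|x'|>s,\ |z'|\le C\}$ implies $|x|>s/2$ and $|z|>c\theta s$. Using independence under each law, then (9) and the Gaussian approximation,

$$Q(|x'|>s)\lesssim P(|x|>s/2)\,P(|z|>c\theta s)+\theta^2\delta^2\lesssim\theta^2\{\delta^2+(\theta s)^{-4}\}.$$

Taking $s=r$ gives the first claim. Integrating against $2s\,ds$ over $[C'/\theta,r]$ and using (9) gives the second. ∎

**Proposition 2.** *There is $\theta_*=\theta_*(d)\in(0,1/100]$ such that every $\epsilon$-system in which $M$ has spectral radius at most $\theta_*^2$ satisfies $\Delta(P_i,Q_i)\lesssim\epsilon$ for $i=1,2$.*

*Proof.* By symmetry take $i=1$. We use induction on the dimension of the second block, the case of dimension zero being trivial. Let $\theta^2$ be the spectral radius of $M$. If $\epsilon\ge c\theta$, Lemma 1(b) applies. We may therefore assume that $\delta:=\epsilon/\theta$ is smaller than any required constant.

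*Step 1: magnifying the angles.* Put $J_E=2E-1$, $J_F=2F-1$ and $G=J_FJ_E$. Since $G+G^{-1}=2-4M$, the eigenvalues of $G$ are within $3\theta$ of $1$. Let $H=\frac12\log G$, using the principal logarithm. From $J_EGJ_E=G^{-1}$ we get $J_EHJ_E=-H$. For an integer $q$, put $F_q=e^{qH}Ee^{-qH}$. Then

$$F_1=F,\qquad 2F_q-1=G^qJ_E,\qquad (E-F_q)^2=-\sinh^2(qH),$$

and the last matrix is a polynomial in $M$.

Let an invertible matrix act on pairs $(X,\tilde X)$ by fixing $X+\tilde X$ and multiplying $X-\tilde X$. This is a group action, and $J_F$ acts by exchanging $(1-F)X$ and $(1-F)\tilde X$. Thus $J_E$ preserves $P\otimes P$. Similarly $J_F$ preserves $Q\otimes Q$, so it moves $P\otimes P$ by less than $3\epsilon$. Hence $G^qJ_E$ moves $P\otimes P$ by less than $3q\epsilon$ for $q\ge1$. Taking the first marginal shows that $P$ is within $3q\epsilon$ of the law of $F_qX+(1-F_q)\tilde X$, which is an $F_q$-product.

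Choose $q=\lceil1/(10\theta)\rceil$. We obtain a $\delta$-system for $(E,F_q)$, and the spectral radius of $\sinh(qH)$ lies in $[0.09,0.12]$. Apply Proposition 1 to this system with $\theta_0=1/20$. Then $V_-=\{0\}$ and $V_\circ\ne\{0\}$, and both $V_+$ and $V_\circ$ are invariant under $E$, $F$ and $H$. Moreover, $P$ is within $C\delta$ of the product of a law on $V_+$ and a Gaussian $E$-product on $V_\circ$. Choose block coordinates $(x,z)\in\mathbb R^m\times\mathbb R^m$ on $V_\circ$, where $m\ge1$, in which this Gaussian law is standard.

By Lemma 2, on $V_\circ$ the matrix $e^{2qH}=(2F_q-1)J_E$ is within $C\delta$ of an orthogonal matrix. Its eigenvalues are within $0.3$ of $1$, so both matrices are within $1/2$ of $I$ in norm. On that ball the logarithm is Lipschitz, and it maps orthogonal matrices to antisymmetric ones. Therefore, on $V_\circ$,

$$\|H\|\lesssim\theta,\qquad\|H+H^T\|\lesssim\delta/q\lesssim\epsilon.$$

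By Proposition 1(i), the eigenvalues of $H$ on $V_\circ$ have modulus at least $c\theta$. Hence $|\det H|\gtrsim\theta^{2m}$, and all singular values of $H$ are of order $\theta$. The diagonal blocks of $H$ vanish, because $J_EHJ_E=-H$.

The two halves of $e^{-H}(x,z)$ are coordinates for the blocks of $F$, and $e^{-H}$ is within $C\epsilon$ of an orthogonal matrix. Orthonormalize the first half, and take the singular value decomposition of its $z$-coefficient. After orthogonal changes of $x$ and $z$, the blocks of $F$ have coordinates $x'$ and $z'+Kx'$, where

$$x_l'=c_lx_l+s_lz_l,\quad z_l'=-s_lx_l+c_lz_l,\quad s_l\asymp\theta,\quad c_l=(1-s_l^2)^{1/2},\quad\|K\|\lesssim\epsilon.$$

On $V_+$, choose block coordinates $(u,v)$ for $E$ and $(u',v')$ for $F$, related by a map with unit Jacobian. Then

$$\Psi=f_1(x,u)f_2(z,v),\qquad\Psi'=f_1'(x',u')f_2'(z'+Kx',v').$$

*Step 2: removing $K$.* Let $B$ be the map $(x,z)\mapsto(x',z'+Kx')$. Lemma 3 applies to the marginals of $P$ and $Q$ on $V_\circ$.

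It also applies on the Fourier side. Take the unitary Fourier transform in the $V_\circ$ variables, with kernel proportional to $e^{-\mathrm i\langle\cdot,\cdot\rangle/2}$, so that the standard Gaussian root density is fixed. The frequency marginals of $|\hat\Psi|^2$ and $|\hat\Psi'|^2$ are products in coordinates related by $B^{-T}$. By Plancherel's theorem, they satisfy the hypotheses of Lemma 3.

Let $Y$ have the law of the first argument under $f_1'^2$. Let $Z$ be independent of $Y$, with the law of the first argument under $|\hat f_2'|^2$. Both satisfy the conclusion of Lemma 3. By Plancherel's theorem,

$$\|\Psi'-f_1'(x',u')f_2'(z',v')\|^2=\mathrm E\,|e^{\mathrm iZ^TKY/2}-1|^2\lesssim\theta^2\delta^2+\|K\|^2\lesssim\epsilon^2.$$

From now on $\Psi'$ denotes $f_1'(x',u')f_2'(z',v')$. We still have $\|\Psi-\Psi'\|\lesssim\epsilon$.

*Step 3: centering.* Let $e_j$, $j\in\mathbb N^m$, be the orthonormal Hermite functions, with $e_0^2$ the standard normal density. Expand

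$$f_1=\sum_je_j(x)a_j(u),\qquad f_2=\sum_ke_k(z)b_k(v),$$

and expand $f_1',f_2'$ likewise, with coefficients $a_j'(u')$ and $b_k'(v')$. Translate $x$ and $z$ so as to maximize $\|a_0\|$ and $\|b_0\|$, and translate $x',z'$ accordingly. Then $1-\|a_0\|^2$ and $1-\|b_0\|^2$ are $O(\delta^2)$. The first-order conditions give $a_j\perp a_0$ and $b_k\perp b_0$ for $|j|=|k|=1$.

The rotation $(x,z)\mapsto(x',z')$ preserves total Hermite degree. Comparing the parts of $\Psi$ and $\Psi'$ of positive degree shows that $1-\|a_0'\|^2$ and $1-\|b_0'\|^2$ are $O(\delta^2)$.

The degree-one coefficients of $\Psi$ are orthogonal in $L^2(V_+)$ to its degree-zero coefficient. The same therefore holds for $\Psi'$ up to $O(\epsilon)$, so $\langle b_k',b_0'\rangle=O(\epsilon)$ for $|k|=1$. Replace these $b_k'$ by their components orthogonal to $b_0'$. This changes $\Psi'$ by $O(\epsilon)$ and leaves $f_1'$ and $b_0'$ unchanged.

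*Step 4: an energy estimate.* Define

$$\Psi_0=f_1(x,u)e_0(z)b_0(v),\qquad\Psi_0'=f_1'(x',u')e_0(z')b_0'(v'),\qquad\mathcal E=\|\Psi_0-\Psi_0'\|.$$

We claim that $\mathcal E\lesssim\epsilon$. The addition formula for Hermite polynomials reads

$$e_j(x')e_0(z')=\sum_{k\le j}\pi(j,k)^{1/2}e_{j-k}(x)e_k(z),\qquad\pi(j,k)=\prod_l\binom{j_l}{k_l}s_l^{2k_l}c_l^{2(j_l-k_l)}.$$

The same formula, with signs $(-1)^{|k|}$, holds with primed and unprimed variables interchanged. Put

$$D_j=a_j\otimes b_0-a_j'\otimes b_0'\in L^2(V_+),\qquad c^j=\prod_lc_l^{j_l},\qquad\omega_h=\min(1,h\theta^2).$$

Then

$$\mathcal E^2=\sum_j\Big\{c^j\|D_j\|^2+(1-c^j)\big(\|a_j\otimes b_0\|^2+\|a_j'\otimes b_0'\|^2\big)\Big\}.$$

Since $1-c^j\gtrsim\omega_{|j|}$ and $\|b_0\|,\|b_0'\|\ge1/2$, it follows that

$$\sum_j\|D_j\|^2+\sum_j\omega_{|j|}\big(\|a_j\|^2+\|a_j'\|^2\big)\lesssim\mathcal E^2. \tag{10}$$

In particular, $\sum_j\omega_{|j|+1}\|a_j\|^2\lesssim(\mathcal E+\theta)^2$.

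Because $\Psi_0\perp\Psi-\Psi_0$ and $\Psi_0'\perp\Psi'-\Psi_0'$,

$$\mathcal E^2=\langle\Psi_0-\Psi_0',\Psi-\Psi'\rangle+\langle\Psi_0',\Psi-\Psi_0\rangle+\langle\Psi_0,\Psi'-\Psi_0'\rangle. \tag{11}$$

The first term is $O(\epsilon\mathcal E)$. The second term equals

$$\sum_j\sum_{k\ne0}\pi(j+k,k)^{1/2}\,\langle a_{j+k}'\otimes b_0',\ a_j\otimes b_k\rangle. \tag{12}$$

For $|k|=1$ we have $b_k\perp b_0$, so the first argument of the inner product can be replaced by $-D_{j+k}$. Also $\pi(j+k,k)\lesssim\omega_{|j|+1}$ and $\|b_k\|\lesssim\delta$. By (10) and the Cauchy–Schwarz inequality, these terms contribute $O(\delta\mathcal E(\mathcal E+\theta))$.

For $|k|\ge2$ we use the bound

$$\sum_{k\le j,\ |k|\ge2}\frac{\pi(j,k)}{\omega_{|j|-|k|+1}}\lesssim\omega_{|j|}. \tag{13}$$

To verify it, let $h=|j|\ge2$. Under $\pi(j,\cdot)$, the variable $|k|$ is a sum of $h$ independent Bernoulli variables with means at most $\gamma=\max_ls_l^2\le1/4$. The terms with $|k|\le h/2$ contribute at most $2\Pr(|k|\ge2)/\omega_h\lesssim\omega_h$. The remaining terms contribute at most

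$$\theta^{-2}\,2^h\gamma^{\max(2,h/2)}\le16\gamma^2\theta^{-2}\lesssim\theta^2\le\omega_h.$$

This proves (13). By the Cauchy–Schwarz inequality, (10) and (13), the terms of (12) with $|k|\ge2$ are bounded by

$$\Big(\sum_{j,\,|k|\ge2}\frac{\pi(j+k,k)}{\omega_{|j|+1}}\|a_{j+k}'\|^2\Big)^{1/2}\Big(\sum_{j,\,|k|\ge2}\omega_{|j|+1}\|a_j\|^2\|b_k\|^2\Big)^{1/2}\lesssim\delta\mathcal E(\mathcal E+\theta).$$

The third term of (11) is handled in the same way, using $b_k'\perp b_0'$ for $|k|=1$. Since $\delta\theta=\epsilon$, we obtain $\mathcal E^2\lesssim\epsilon\mathcal E+\delta\mathcal E^2$. As $\delta$ is small, $\mathcal E\lesssim\epsilon$.

*Step 5: induction.* By (10),

$$\big\|f_1(x,u)b_0(v)-f_1'(x,u')b_0'(v')\big\|_{L^2(\mathbb R^m\times V_+)}^2=\sum_j\|D_j\|^2\lesssim\epsilon^2.$$

The same variable $x$ now appears in both terms. The functions $b_0$ and $b_0'$ are nonnegative and have norms at least $1/2$. After normalizing them, we have a $C\epsilon$-system on $\mathbb R^m\oplus V_+$, with projections $1\oplus E$ and $1\oplus F$. Its matrix $M$ has spectral radius at most $\theta^2$. Its first blocks are affine images of $P_1$ and $Q_1$, and its second block has lost $m\ge1$ dimensions. The induction hypothesis gives $\Delta(P_1,Q_1)\lesssim\epsilon$. There are at most $d$ inductive steps, so the constant depends only on $d$. ∎

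### A.4. Proofs of the results in Section 3

*Proof of Theorem 1.* Write $f\approx g$ for $\Delta(f,g)\lesssim\epsilon$, and allow blocks of dimension zero. The cases $t=1$ and $t'=1$ are trivial. If $\epsilon\ge c$, any array with the correct row and column dimensions works.

Let $t=t'=2$. After an affine map, the two models form an $\epsilon$-system. Proposition 1, with $\theta_0=\theta_*$, gives Hellinger approximations

$$P_{i+}\otimes P_{i-}\otimes\Gamma_i\ \text{ of }P_i,\qquad Q_{k+}\otimes Q_{k-}\otimes\Gamma_k'\ \text{ of }Q_k.$$

The four Gaussian factors have the same dimension, so they are affine images of one another.

Taking marginals on $V_+$ shows that $P_{1+}\otimes P_{2+}$ and $Q_{1+}\otimes Q_{2+}$ form a $C\epsilon$-system. Proposition 2 gives $P_{i+}\approx Q_{i+}$. The same argument on $V_-$, with $1-F$ in place of $F$, gives $P_{1-}\approx Q_{2-}$ and $P_{2-}\approx Q_{1-}$. Hence (3) holds with

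$$r_{11}=P_{1+}\otimes\Gamma_1,\qquad r_{12}=P_{1-},\qquad r_{21}=P_{2-},\qquad r_{22}=P_{2+}\otimes\Gamma_2.$$

For the general case we use induction on $t+t'$, and by symmetry assume $t'\ge3$. Merge the last two sources of $\xi'$ and apply the case $(t,t'-1)$. The product of the last column of the resulting array is within $C\epsilon$ of $g_{t'-1}'\otimes g_{t'}'$ in $\Delta$. The case $(t,2)$ splits this column into two, and (2) gives (3). Since $t,t'\le d$, the constant depends only on $d$. ∎

*Proof of Corollary 1.* If row $i$ of the array had two entries of positive dimension, (3) would contradict the margin condition. So it has exactly one, in a column that we call $\sigma(i)$, and $g_i\approx r_{i\sigma(i)}$. Every column has positive total dimension, so $\sigma$ is onto. The conclusion follows from (2) and (3). ∎

*Proof of Corollary 2.* Let $\epsilon>\Delta(f\otimes g,f\otimes g')$, and use induction on the dimension of $f$. Theorem 1 gives

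$$f\approx r_{11}\otimes r_{12},\qquad f\approx r_{11}\otimes r_{21},\qquad g\approx r_{21}\otimes r_{22},\qquad g'\approx r_{12}\otimes r_{22}.$$

If $r_{11}$ has the dimension of $f$, then $r_{12}$ and $r_{21}$ are trivial. Otherwise the induction hypothesis cancels $r_{11}$ and gives $r_{12}\approx r_{21}$. In both cases $g\approx g'$. ∎

*Proof of Theorem 2.* Let $Z(S)=\int_S\prod_{l=1}^n(p_\xi/p_0)(X_l)\,\Pi(d\xi)$. By (B1) and Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), we have $Z\{t=t_0\}\ge e^{-3n\epsilon_n^2}$ with probability at least $1-1/(n\epsilon_n^2)$.

A convex set of densities at Hellinger distance $r$ from $p_0$ can be tested against $p_0$ with both errors at most $e^{-nr^2/2}$ (Section 7 of the same paper). For $\epsilon\ge\epsilon_n$, apply this to the covering balls from (B2) that meet $\{d_H(\cdot,p_0)>6\epsilon\}$. We obtain a test $\phi_\epsilon$ with

$$\mathrm E_0\phi_\epsilon\le e^{-7n\epsilon^2},\qquad \mathrm E_0\big[(1-\phi_\epsilon)\,Z\{d_H(p_\xi,p_0)>6\epsilon\}\big]\le2e^{-4n\epsilon^2}.$$

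Use these tests for $\epsilon=\epsilon_n$ and $\epsilon=\sqrt d\,\lambda_n$. Restrict to the event that both accept and the lower bound on $Z\{t=t_0\}$ holds. We bound the expected posterior mass of three sets.

1. The set $\{t<t_0\}$ has expected mass at most $e^{-n\lambda_n^2+3n\epsilon_n^2}\le e^{-n\epsilon_n^2}$.
2. By Corollary 1 and the margin condition, every model with $t>t_0$ satisfies $d_H(p_\xi,p_0)>6\sqrt d\,\lambda_n$. This set therefore has expected mass at most $2e^{dn\lambda_n^2+3n\epsilon_n^2-4dn\lambda_n^2}\le2e^{-n\epsilon_n^2}$.
3. The set $\{t=t_0,\ d_H(p_\xi,p_0)>6\epsilon_n\}$ has expected mass at most $2e^{-n\epsilon_n^2}$.

All remaining models belong to $\mathcal R(C_d\epsilon_n)$ by Corollary 1. ∎

*Proof of Corollary 3.* We use a prior on upper brackets, as in Section 3 of Ghosal, Ghosh and van der Vaart (2000). Constants now depend on $(d,\alpha,m,L)$. Put $\eta=\eta_n$ and $w(s)=e^{-b\langle s\rangle}$, with $b\in(0,1/2]$ small.

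The Hölder norms of the functions $\sqrt{g_i}/w$ on unit cubes decay exponentially. Summing the entropy bound for Hölder balls over the cubes (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives a supremum-norm $\eta$-net of log-cardinality $O(\eta^{-m/\alpha})$. Write its elements as $u/w$ with $u\ge0$.

Changing $A$ to another admissible matrix $A^*$ changes $\sqrt{p_\xi(x)}$ by at most $C\|A-A^*\|^{\min(\alpha,1)}e^{-c|x|}$. For small $b$, a net of matrices of size polynomial in $1/\eta$ makes this at most $\eta^d|\det A^*|^{1/2}\prod_iw(A_i^*x)$. Thus every $\sqrt{p_0}$ in the class is bounded above by, and is within $C\eta$ in $L^2$ of, one of the functions

$$|\det A^*|^{1/2}\prod_i(u_i+2\eta w)(A_i^*x).$$

Squaring and normalizing this function gives a block density $p^*$ with the true partition. It satisfies $d_H(p_0,p^*)\lesssim\eta$, and $p_0\le2p^*$ for large $n$. The bounded ratio gives $K(p_0,p^*),V(p_0,p^*)\lesssim\eta^2$.

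The uniform prior on all these models therefore satisfies (B1) and (B2) with $\epsilon_n=C\eta_n$, taking $\mathcal F_\epsilon$ to be its support. Theorem 2 with $\lambda_n=2\epsilon_n$ completes the proof. ∎
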